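# Gradual Predicate Logic for Attributed Objects: Atomicity, Definability and the Limit of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept that is atomic in one vocabulary may be compound in another. How much of the difference can logic detect? Arisaka introduced gradual classical logic to express that atomicity cannot be recognised, and proposed extending it with predicates over attributed objects. We study the basic such extension, which adds identity and quantifiers over attributed objects taken up to logical equivalence. For the synchronised semantics with countably infinitely many atoms, we prove three results. A relation is definable without constants exactly when it is arithmetical and invariant under changes of atoms. Two concepts are indiscernible exactly when two computable finite graphs are isomorphic, so it is decidable which concepts cannot be told from an atom. Finally, the existential fragment is decidable, whereas the $\Sigma_{k+1}$ fragment is $\Sigma^0_k$-complete for every $k\ge1$, and the whole theory is equivalent to true arithmetic. Algebraically, these are results on the first-order theory of the free Boolean algebra with an endomorphism, of countably infinite rank.

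## 1. Introduction

Gradual classical logic [1] adds a connective $\gtrdot$ to propositional logic. The expression $\mathsf{Hat}\gtrdot\mathsf{Brooch}$ asserts $\mathsf{Hat}$ in the current domain of discourse, and $\mathsf{Brooch}$ in the next domain, where attributes are discussed. Behind the logic stands a thesis: whether a concept is really atomic, or only treated as such, is not something that we can find out.

The propositional language cannot state this thesis, because it has no predicates of concepts. Arisaka [1, §6.2] proposes adding them, with an identity predicate as the example, and leaves this *active predicate extension* open. Once it is made, the thesis becomes a mathematical question. The answer depends on the concept, as the following example shows.

*Episode.* Two shopkeepers each have an infinite stock of logically independent words. The first has $\mathsf{Hat}$, $\mathsf{Shirt}$ and $\mathsf{Brooch}$ among hers. The second wants one of his words to mean
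$$(\mathsf{Hat}\wedge\mathsf{Shirt})\vee(\mathsf{Hat}\gtrdot\mathsf{Brooch}).$$
Can he choose meanings for his other words so that all his words remain independent, and everything she says can be translated? He can, and so no logical property distinguishes this compound from an atom. Had he wanted
$$(\mathsf{Hat}\wedge\mathsf{Shirt})\vee(\mathsf{Hat}\gtrdot\mathsf{Hat}),$$
he could not have done so, and a formula of the extended logic would detect it.

We determine what the extended logic can express and how hard it is to decide. We use the principal, synchronised semantics of [1, §3], with countably infinitely many atoms.

1. **Definability** (Theorem 1). A relation between concepts is definable without constants iff it is arithmetical and invariant under changes of atoms.
2. **Atomicity** (Theorem 2). Every finite tuple of concepts has a computable finite *skeleton*. Two tuples satisfy the same constant-free formulas iff a change of atoms takes one to the other, iff their skeletons are isomorphic.
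3. **Decidability** (Theorem 3). Truth is decidable for existential sentences. For $k\ge1$ it is $\Sigma^0_k$-complete for sentences with $k+1$ quantifier blocks beginning with $\exists$. Both statements hold with or without constants.

The closest earlier result is the decidability of unification with constants for the temporal operator "next", due to van Gool and co-workers [4]. In our terms it decides systems of equations. The decidable case of Theorem 3 is a modest extension of that result. Our contribution is what lies beyond one quantifier block. Skeletons adapt Williams's amalgamations [14]. Further connections are discussed in Section 6.

### 1.1. Structure of this work

- The extended language and its readings (Section 2).
- Semantics, definability and indiscernibility (Section 3).
- The complexity of each quantifier fragment (Section 4).
- Recognition cut-offs and finite vocabularies (Section 5).
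- Related work and prospects (Section 6).

## 2. Gradual Predicate Logic: Logical Particulars

The formulas of gradual classical logic become the *terms* of the new language. Variables range over what these terms express, which we call *concepts*. There is one predicate, $x=y$, read as logical equivalence. We write $x\le y$ for $x\wedge y=x$. Connectives between statements are written in words, to keep them apart from connectives between concepts. Here are some readings.

1. $x\le y$: every $x$ is $y$.
2. $x\wedge y\ne\bot$: some $x$ is $y$. We also say that $x$ *meets* $y$.
3. $\exists y\,(x=\mathsf{Hat}\gtrdot y)$: the concept $x$ is $\mathsf{Hat}$ qualified by some attribute.
4. $\forall y\,(y\neq\bot\text{ implies }x\gtrdot y\neq\bot)$: the concept $x$ can bear every consistent attribute.

This formalisation is a choice, since [1] also envisages predicates that vary with the domain of discourse. Our lower bounds pass to every richer language that retains logical equivalence and this range for the quantifiers. We do not treat the unsynchronised semantics of [1, §5.2].

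## 3. Mathematical mappings: syntax and semantics

Unless stated otherwise, the set $\mathcal P$ of atoms is countably infinite.

### 3.1. Development of semantics

Under the synchronisation condition of [1], the value of a literal depends only on the depth of the domain in which it is discussed. As in [1], the literals we use are assumed to belong to the domains. A valuation frame is then a sequence of classical valuations. We write it from right to left.

**Definition 1 (Frames/Concepts).** A *letter* is an element of $C=\{0,1\}^{\mathcal P}$. A *frame* is a sequence $\omega=\ldots\omega_2\omega_1\omega_0$ of letters. The space $\Omega$ of frames has the product topology. The shift $T$ deletes the last letter $\omega_0$, and $\omega w$ is the result of appending a finite word $w$.

A *concept* is a clopen subset of $\Omega$. The algebra $\mathbb G$ consists of the concepts, with the Boolean operations and
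$$x\gtrdot y=x\cap T^{-1}[y].$$
An atom $a$ denotes $\{\omega:\omega_0(a)=1\}$. We put $\bigcirc x=\top\gtrdot x$ and $\Diamond x=T[x]$.

**Proposition 1.** *$\mathbb G$ is the algebra of formulas of [1, §3] modulo logical equivalence.*

*Proof.* We have $x\gtrdot y=x\wedge\bigcirc y$, and $\bigcirc$ is a Boolean endomorphism. So a unit chain $s_0\gtrdot\cdots\gtrdot s_k$ denotes $\bigwedge_i\bigcirc^is_i$, which is its value in [1]. Each of the nine reduction rules preserves denotation. For $\gtrdot$ reduction 1, both sides denote $x\wedge\bigcirc y\wedge\bigcirc z$ by absorption, and the other rules are immediate. Every formula reduces to a Boolean combination of literals and unit chains [1, Lemma 3], so the two semantics agree. Finally, every clopen set is a Boolean combination of sets $\bigcirc^ia$. ∎

The sets $\bigcirc^ia$ are independent. Hence $\mathbb G$ is the free Boolean algebra with an endomorphism on the generators $\mathcal P$.

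**Definition 2 (Gradual predicate logic).** Gradual predicate logic is the first-order theory of $\mathbb G$. Its formulas contain no atoms, unless we say *with constants*.

A *change of atoms* is an automorphism of $\mathbb G$. By Stone duality, these correspond to the homeomorphisms of $\Omega$ that commute with $T$. A concept is *primitive* if it is the image of an atom under a change of atoms. A relation on $\mathbb G$ is *invariant* if every change of atoms preserves it. It is *arithmetical* if the set of tuples of Gödel numbers of terms that denote its members is arithmetical.

We call the passage from $\omega$ to $\omega c$ a *step*. It is an *$x$-step* if $\omega c\in x$. Thus **$x\gtrdot y$ is the set of frames reached from $y$ by one $x$-step**. A *walk* is a finite, possibly empty, succession of steps.

For finite $A\subseteq\mathcal P$ and $d\geq0$, let $E_{A,d}$ relate the frames whose last $d$ letters agree on $A$. The *cut-off* of a concept is the least $d$ such that membership in it depends only on the last $d$ letters. The following facts are immediate.

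- **(F1)** Any finitely many concepts are unions of classes of a single $E_{A,d}$. In particular, equivalence of terms is decidable.
- **(F2)** If $\omega\,E_{A,d}\,\omega'$, then $\omega c\;E_{A,d+1}\;\omega'c$ for every letter $c$.
- **(F3)** If $x\ne\bot$, there are arbitrarily long words $w$ with $\Omega w\subseteq x$.
- **(F4)** $\Diamond x$ is the least concept $y$ with $x\le\bigcirc y$, so $\Diamond$ is definable. It fixes $\bot$ and $\top$ and lowers every positive cut-off.

### 3.2. Study on the semantics

We have three objectives:

1. to classify tuples of concepts up to a change of atoms;
2. to show that the logic can quantify over finite relations between concepts;
3. to combine the two into a description of the definable relations.

#### 3.2.1. A finite graph determines a tuple up to a change of atoms

Fix a finite tuple $\bar x$ of concepts. The *colour* of a frame is the tuple of truth values of $\bar x$ at it. A *finite equivalence* is an equivalence relation on $\Omega$ with finitely many classes, all clopen.

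**Definition 3 (Derivative).** For a finite equivalence $E$, put
$$\mathrm{succ}_E(\omega)=\{[\omega c]_E:c\in C\}.$$
Let $\partial E$ relate two frames iff they have the same colour and the same value of $\mathrm{succ}_E$. We call $E$ *stable* if $E\subseteq\partial E$. In that case $\Gamma(E)$ is the coloured graph on the classes of $E$, with an edge $Q\to Q'$ iff $Q\le\Diamond Q'$.

The partition of $\partial E$ is generated by $\bar x$ and the concepts $\Diamond Q$, for $Q$ a class of $E$. So $\partial E$ is a finite equivalence. The operation $\partial$ is monotone, and therefore preserves stability. If $E$ is stable, any walk in $\Gamma(E)$ can be followed by steps from any frame in its first class.

**Lemma 1 (Least fixed point).** *There is a least finite equivalence $E_{\bar x}$ with $\partial E_{\bar x}=E_{\bar x}$. If the members of $\bar x$ are unions of $E_{A,d}$-classes, then $E_{\bar x}=\partial^nE_{A,d}$ for all large $n$.*

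*Proof.* By (F2), $E=E_{A,d}$ is stable. So the sequence $\partial^nE$ increases, and it reaches a fixed point $E^*$.

Let $E'$ be any fixed point. Choose $A',d'$ with $E_{A',d'}\subseteq E'$, and put $D_j=E\cap E_{A',j}$. By (F2), $D_{j-1}\subseteq\partial D_j$. Thus $D_j\subseteq E'$ implies $D_{j-1}\subseteq\partial E'=E'$. Descending from $j=d'$ gives $E=D_0\subseteq E'$. By monotonicity, $E^*\subseteq E'$. ∎

**Definition 4 (Skeleton).** The skeleton of $\bar x$ is the coloured graph $\Gamma(E_{\bar x})$.

Lemma 1 computes it from terms for $\bar x$. Start with the finite graph $\Gamma(E_{A,d})$. Merge vertices that have the same colour and the same set of successors, and repeat until nothing changes.

For a finite graph $\Gamma$, let $X_\Gamma$ be the space of left-infinite walks $\cdots\to v_1\to v_0$, with its shift. We say that a stable $E$ *splits* if there is a shift-commuting homeomorphism
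$$\Omega\longrightarrow X_{\Gamma(E)}\times\Omega$$
whose first component is $\omega\mapsto([T^i\omega]_E)_{i\ge0}$.

**Lemma 2 (Absorption).** *If a stable $E$ splits, so does $\partial E$.*

*Proof.* All frames in a class $U$ of $\partial E$ have the same value of $\mathrm{succ}_E$. For an edge $U\to U'$ of $\Gamma(\partial E)$, let $M(U,U')$ consist of the members of that value which lie inside $U'$. This set is finite and nonempty.

Consider $E$-classes $Q_i$ and $\partial E$-classes $U_i\supseteq Q_i$. The sequence $(Q_i)$ is a walk iff $(U_i)$ is a walk and $Q_i\in M(U_{i+1},U_i)$ for every $i$. Thus, over a given walk $(U_i)$, the $Q_i$ can be chosen independently of one another.

Since $C$ is a Cantor space, there are homeomorphisms $h_{U,U'}:M(U,U')\times C\to C$. The map
$$\big((Q_i),(c_i)\big)\longmapsto\big((U_i),\,(h_{U_{i+1},U_i}(Q_i,c_i))\big)\tag{1}$$
is then a shift-commuting homeomorphism from $X_{\Gamma(E)}\times\Omega$ onto $X_{\Gamma(\partial E)}\times\Omega$. Compose it with the splitting of $E$. ∎

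**Proposition 2 (Orbits).** *A change of atoms takes $\bar x$ to $\bar y$ iff their skeletons are isomorphic as coloured graphs.*

*Proof.* The skeleton is defined from $\bar x$, the topology and $T$ alone. This gives necessity.

For sufficiency, note first that $E_{A,d}$ splits when $d\ge1$. A walk in its graph is just a sequence of valuations of $A$, and the infinitely many atoms outside $A$ supply a copy of $\Omega$. By Lemmas 1 and 2, both $E_{\bar x}$ and $E_{\bar y}$ split. Compose the splitting of $E_{\bar x}$, the map induced by the isomorphism of skeletons, and the inverse of the splitting of $E_{\bar y}$. The result is a homeomorphism of $\Omega$ that commutes with $T$ and carries each $x_i$ onto $y_i$. ∎

#### 3.2.2. Finite relations can be quantified over

In this sub-section only, $C$ may be any Stone space with at least two points. Fact (F4) still holds, because a clopen subset of $\Omega$ is a finite union of clopen boxes.

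**Lemma 3 (Coding).** *For each $r\geq1$ there is a formula $\rho_r(x_1,\ldots,x_r;\bar p)$ such that every finite $r$-ary relation on $\mathbb G$ is defined by $\rho_r$ for some value of the parameters $\bar p$.*

*Proof.* Let $J_t(x)=\bigcirc y$, where $y$ is the least concept with $x\vee(t\gtrdot y)\le y$. If there is no least such concept, put $J_t(x)=\bot$. This is a definable function of $t$ and $x$. The formula $\rho_r(\bar x;b,t,p,s,\bar z)$ says that there is a concept $P$ with
$$\bot\ne P\le p,\qquad s\wedge P=s\wedge J_t(P),\qquad P\wedge z_j=P\wedge J_t(b\gtrdot x_j)\quad(1\le j\le r).$$

Let the relation be $\{(x_{i1},\ldots,x_{ir}):1\le i\le n\}$. Divide $C$ into two nonempty clopen sets, named $0$ and $1$. For a binary word $w$, let $xw$ consist of the frames of $x$ followed by letters matching $w$. The map $x\mapsto xw$ is injective. The concepts $P_i=\Omega10^i1$ are pairwise disjoint. With all unions over $1\le i\le n$, take
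$$b=\Omega1,\quad t=\bigcup\Omega10^i,\quad p=\bigcup P_i,\quad s=\bigcup P_i0^i1,\quad z_j=\bigcup x_{ij}10^i1 .$$
For $x\le b$, the least $y$ above is $x\cup x0\cup\cdots\cup x0^n$. Hence
$$P_i\wedge J_t(x)=x0^i1\qquad(x\le b).\tag{2}$$

Let $P\le p$. By (2), the equation $s\wedge P=s\wedge J_t(P)$ says that
$$\omega w\in P\iff\omega\in P$$
whenever $\omega\in P_i$ and $w$ matches $0^i1$. Every union of the $P_i$ satisfies this. Conversely, suppose that $P$ satisfies it, and fix $i$ and such a $w$. For every $\omega\in P_i$, the frames $\omega w^k$ lie in $P_i$ and converge to $\ldots www$. As $P$ is clopen, $\omega\in P$ iff $\ldots www\in P$. So $P$ is a union of the $P_i$.

By (2) again, the equation for $z_j$ restricted to $P_i$ reads $x_{ij}10^i1=x_j10^i1$. That is, $x_j=x_{ij}$. Thus $\rho_r$ defines the given relation. ∎

*Weak second-order logic* extends first-order logic by quantifiers over finite relations of each arity.

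**Proposition 3.** *Every weak second-order formula whose free variables are individual variables is, effectively, equivalent in $\mathbb G$ to a first-order formula. Consequently $(\mathbb N,+,\times)$ is interpretable in $\mathbb G$ without parameters.*

*Proof.* Call a relation *coded* if it is defined by some $\rho_r$ with some parameters. Coded relations can be quantified over, and they include all finite ones. It remains to express that a coded relation is finite.

By (F4), the set $O(x)=\{\Diamond^kx:k\ge0\}$ is finite, and hence coded. It is therefore the intersection of all coded sets that contain $x$ and are closed under $\Diamond$. So $y\in O(x)$ is definable. If $b\neq\bot,\top$, then $O(\bigcirc^nb)$ has more than $n$ elements. A coded relation is thus finite iff some coded relation is an injection from its field into some $O(x)$. This is a first-order condition.

For arithmetic, represent $n$ by any set of $n$ concepts. Equality, addition and multiplication are expressed by the existence of bijections with a set, a disjoint union and a Cartesian product, respectively. ∎

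#### 3.2.3. Definable means arithmetical and invariant

**Theorem 1 (Definability).** *A relation on $\mathbb G$ is definable without constants iff it is arithmetical and invariant.*

*Proof.* A definable relation is invariant. It is arithmetical because quantifiers over concepts can be replaced by quantifiers over terms, whose equivalence is decidable.

For the converse we may use weak second-order logic, by Proposition 3. A finite equivalence is given by a finite set of nonempty, pairwise disjoint concepts whose only upper bound is $\top$. It is a fixed point of $\partial$ iff both of the following hold:

- each $x_i$, and each $\Diamond Q$ with $Q$ a class, contains every class that it meets;
- any two classes are separated by one of these concepts.

So the least fixed point $E_{\bar x}$ is definable from $\bar x$, together with the edges and colours of its graph.

Fix a computable numbering of the coloured graphs whose vertex sets are finite initial segments of $\mathbb N$. The statement "the skeleton of $\bar x$ is isomorphic to graph number $e$" is definable. Indeed, choose a linear order on the classes, identify each class with the number of its predecessors, and compare edges and colours using the interpreted arithmetic.

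Now let $R$ be arithmetical and invariant. Let $S$ be the set of numbers of graphs isomorphic to the skeleton of a member of $R$. Skeletons are computable, so $S$ is arithmetical, and hence definable in the interpreted arithmetic. By Proposition 2 and invariance, $\bar x\in R$ iff the skeleton of $\bar x$ is isomorphic to a graph with number in $S$. ∎

**Theorem 2 (Indiscernibility).** *For finite tuples $\bar x,\bar y$ of the same length, the following are equivalent. They can be decided from terms for the tuples.*

1. *$\bar x$ and $\bar y$ satisfy the same formulas without constants.*
2. *A change of atoms takes $\bar x$ to $\bar y$.*
3. *The skeletons of $\bar x$ and $\bar y$ are isomorphic.*

*Proof.* Proposition 2 gives the equivalence of 2 and 3, and condition 3 is decidable. Clearly 2 implies 1. The orbit of $\bar x$ is decidable and invariant, so Theorem 1 defines it by a single formula. Hence 1 implies 2. ∎

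**Corollary 1 (Atomicity).** *A concept is indiscernible from an atom iff it is primitive, iff its skeleton has two vertices, of different colours, with all four edges.*

*Proof.* That graph is the skeleton of an atom. ∎

We can now verify the Episode. Its first concept is $F=a\wedge(b\vee\bigcirc e)$, for distinct atoms $a,b,e$. Start from $E_{\{a,b,e\},2}$. The first derivative records the current values of $(F,a,b,e)$. The set of possible next values of this tuple determines, and is determined by, the current value of $e$. So the second derivative records $(F,e)$. All four next values of $(F,e)$ are always possible, so the third records only $F$, and its graph has all four edges. Thus $F$ is primitive.

The second concept is $F'=a\wedge(b\vee\bigcirc a)$. The derivatives record $(F',a,b)$ and then $(F',a)$. There they stop, since the next value $(F',a)=(0,1)$ is possible exactly when $a$ is currently false. The skeleton has three vertices, so $F'$ is not primitive.

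## 4. Decidability

A $\Sigma_k$ formula has at most $k$ alternating quantifier blocks, the first being existential and possibly empty, followed by a quantifier-free matrix. $\Pi_k$ formulas are dual. We write $\Sigma^0_k$ and $\Pi^0_k$ for the levels of the arithmetical hierarchy.

### 4.1. One block is decidable

For equations alone, this is the unification theorem reported in [4]. Conditions (R2) and (R3) below are variants of the power-connectedness and cycle-connectedness conditions of van Gool, Marti and Sweering. We give a full proof, since we also need disequations and infinitely many atoms.

Consider a sentence $\exists\bar y\,\theta$, where $\theta$ is quantifier-free with constants in a finite set $A$. Let $d\geq1$ bound the cut-offs of its terms, the variables $\bar y$ being treated as further atoms. Let $V$ be the set of assignments of truth values to $A$ and $\bar y$ at positions $0,\ldots,d-1$. Put $v\to v'$ if position $i+1$ of $v'$ agrees with position $i$ of $v$ for all $i<d-1$. Let $\Lambda=\{0,1\}^A$, and let $\lambda(v)\in\Lambda$ be the assignment to $A$ at position $0$.

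A *realisation* is a continuous map $\phi:\Omega\to V$ such that, for all $\omega$ and $c$,
$$\phi(\omega)\to\phi(\omega c),\qquad\lambda(\phi(\omega c))=c|_A .$$
Realisations correspond bijectively to values of $\bar y$ in $\mathbb G$. The truth of $\theta$ can be read off from the image $\phi[\Omega]$. So it suffices to decide which nonempty $H\subseteq V$ are images of realisations.

Fix $H$, and put $m=|H|$ and $N=2^m$. All walks in this graph are to stay within $H$. The *label* of $v_0\to\cdots\to v_n$ is $\lambda(v_1)\cdots\lambda(v_n)$. For $c\in\Lambda$, a *$c$-map* is a map $\mu:H\to H$ with $v\to\mu(v)$ and $\lambda(\mu(v))=c$ for all $v$.

The *merging game* starts at the position $H$. At a position $S\subseteq H$, Opponent chooses $c\in\Lambda$, Proponent chooses a $c$-map $\mu$, and the position becomes $\mu[S]$. Proponent wins on reaching a singleton. There are fewer than $N$ positions, so if she can force a win, she can force one within $N$ rounds.

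**Lemma 4 (Images).** *$H$ is the image of a realisation iff the following hold.*

- **(R1)** *$H$ is strongly connected, and there is a $c$-map for every $c\in\Lambda$.*
- **(R2)** *Proponent can force a win in the merging game.*
- **(R3)** *For every word $w$ over $\Lambda$ with $0<|w|<N$, some $q_w\in H$ has a closed walk labelled $w$, and is reachable from each vertex by a walk labelled by a power of $w$.*

*Proof.* **Necessity.** Let $H=\phi[\Omega]$. Regard $\Lambda$ as a subset of $C$ by making the other atoms false. Strong connectedness follows from (F3), and $\phi(\omega c)$ is a successor of $\phi(\omega)$ with label $c$. This gives (R1).

For (R2), Proponent keeps the position inside $\phi[\Omega u]$, where $u$ is the word played so far. To do so she writes each vertex of the position as $\phi(\omega u)$ and sends it to $\phi(\omega uc)$. For long enough $u$, the set $\phi[\Omega u]$ is a singleton. For (R3), take $q_w=\phi(\ldots www)$.

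**Sufficiency.** A *controller* assigns to each frame $\omega$, continuously, an $(\omega_0|_A)$-map $\mu_\omega$. It is *$K$-forgetful* if
$$\mu_\omega\circ\mu_{T\omega}\circ\cdots\circ\mu_{T^{K-1}\omega}$$
is a constant map for every $\omega$. Its value $\phi(\omega)$ then satisfies $\phi(\omega c)=\mu_{\omega c}(\phi(\omega))$. So $\phi$ is a realisation with image inside $H$. We construct such a controller, thinking of the letters as arriving at successive times.

*Signals.* We use Krieger's marker construction [7]. List as $u_1,\ldots,u_r$ the words of length $2N$ over $\Lambda$ that have no period less than $N$. In a two-sided sequence over $\Lambda$, mark times in $r$ stages. At stage $j$, mark each time at which $u_j$ ends, unless an earlier stage has marked a time at distance less than $N$.

Distinct occurrences of $u_j$ end at least $N$ apart, so all marks are at least $N$ apart. If no mark lies at distance less than $N$ from a time, then the $2N$ letters ending at that time have a period less than $N$.

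Put $D=rN$. Whether $\tau$ is marked depends only on the letters at times in $[\tau-2N-D,\tau+D]$. Declare a *signal* at time $\tau+D$ when $\tau$ is marked. Signals depend on boundedly many present and past letters, so a controller can use them.

*Steering.* Consider the nonempty words of length less than $N$ that are not proper powers. Choose one word $w=w_1\cdots w_p$ from each rotation class. Fix a closed walk $q_w=q_0\to\cdots\to q_p=q_0$ labelled $w$. On $H\times\mathbb Z_p$, draw an edge from $(v,j-1)$ to $(v',j)$ when $v\to v'$ and $\lambda(v')=w_j$. By (R1) and (R3), every vertex can reach the cycle $\{(q_j,j)\}$.

Define the $w_j$-map $\mu^w_j$ as follows. It sends $q_{j-1}$ to $q_j$. It sends any other $v$ along the first edge of a shortest path from $(v,j-1)$ to the cycle. Any $mN$ successive maps $\mu^w_j,\mu^w_{j+1},\ldots$ compose to a constant map.

*The controller.* At time $\tau$, looking only at the atoms in $A$, apply the first rule that fits.

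- (a) If there was a signal at a time $\tau_0\in[\tau-N,\tau-1]$, follow Proponent's strategy against the letters at times $\tau_0+1,\ldots,\tau$. There is at most one such $\tau_0$. After she has won, the strategy uses a fixed map for each letter.
- (b) If the last $2N$ letters have least period less than $N$, they determine a chosen word $w$ and the position $j$ of the last letter in it. Use $\mu^w_j$.
- (c) Otherwise use a fixed map for the current letter.

This controller is $K$-forgetful for $K=D+(m+3)N$. Number any $K$ successive times $1,\ldots,K$. If there is a signal in $[0,K-N]$, the next $N$ maps compose to a constant by (a).

Otherwise there is no mark in $[-D,K-N-D]$. Then rule (b) applies at every time in $[N,(m+1)N]$. Two successive windows of length $2N$, with least periods $p,p'<N$, overlap in at least $p+p'$ letters. By the theorem of Fine and Wilf [3], a word of that length with both periods has period $\gcd(p,p')$. The overlap contains a full period of each window, so both windows have period $\gcd(p,p')$, and $p=p'$. Hence $w$ stays fixed while $j$ advances by one at each step, and the composite is again constant.

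*Reaching all of $H$.* Use finitely many atoms outside $A$ to let each letter carry either no order, or an *order*, which is a map $H\to H$. Put $K'=(m+1)(K+1)$. Modify the controller so that it obeys the current order whenever that order is a $c$-map for the current $c\in\Lambda$, and at most $m$ of the last $K'$ letters carry orders.

Among any $K'$ successive times, at most $m$ orders are obeyed, as one sees by considering the last of them. So the old controller is used at $K$ successive times, and the new one is $K'$-forgetful. Start from a frame with no orders. By (R1), fewer than $m$ orders lead to any desired vertex of $H$. The image of the resulting realisation is therefore $H$. ∎

Conditions (R1)–(R3) are decidable. We obtain the following.

**Proposition 4.** *Truth of existential sentences with constants is decidable.*

### 4.2. A universal formula describes a counter

Write $y\sqsubseteq_tv$ for the quantifier-free condition
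$$v\ne\bot\quad\text{and}\quad y\le v\vee(t\gtrdot y).$$

**Lemma 5 (Walks).**

1. *Every frame reachable from $v$ by $t$-steps lies in some $y\sqsubseteq_tv$.*
2. *If $y\sqsubseteq_tv$ and $x$ meets $y$, then $x$ contains a frame reachable from $v$ by $t$-steps.*

*Proof.* For 1, take the set of frames reachable in at most $n$ steps, for a suitable $n$. For 2, choose $\omega\in v$ and, by (F3), a word $w$ with $\omega w\in x\wedge y$. Delete letters from $\omega w$ until the frame first lies in $v$. Each frame before that lies in $y$ and outside $v$. It therefore lies in $t$, and its predecessor lies in $y$. ∎

Call $v$ *$s$-closed* if $s\gtrdot v\le v$.

**Definition 5 (Counter).** $\mathsf{Ctr}(s,f,g,o)$ is the conjunction of the following universal conditions.

- **(C1)** $s\wedge o=s\gtrdot o$.
- **(C2)** If $v\ne\bot$, then $f\gtrdot v\ne\bot$ and $g\gtrdot v\ne\bot$.
- **(C3)** Any two nonempty $s$-closed concepts below $o$ meet.
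- **(C4)** Let $(h,h')$ be $(f,g)$ or $(g,f)$, and let $v,v'$ be $s$-closed. If $y\sqsubseteq_s(h\gtrdot v)$, $\;y'\sqsubseteq_s(h'\gtrdot y)$, and $y'$ meets $v'$, then $v$ meets $v'$.

The intended meanings of $s,f,g,o$ are "stay", "increment", "decrement" and "zero".

**Lemma 6 (Standard counters).** *Let $(P_i)_{i\in\mathbb Z_N}$ partition $\Omega$ into nonempty concepts of cut-off at most $1$. Then $\mathsf{Ctr}$ holds of*
$$s=\bigvee_i(P_i\gtrdot P_i),\quad f=\bigvee_i(P_{i+1}\gtrdot P_i),\quad g=\bigvee_i(P_{i-1}\gtrdot P_i),\quad o=P_0 .$$

*Proof.* (C1) and (C2) are immediate. Fix $i$ and a letter $c$ with $\Omega c\subseteq P_i$. An $s$-closed concept containing some $\omega\in P_i$ contains every $\omega c^n$, and hence their limit $\ldots ccc$. So two $s$-closed concepts that meet the same $P_i$ meet each other. This gives (C3).

For (C4), take $(h,h')=(f,g)$; the other case is symmetric. By Lemma 5, $v'$ contains a frame reachable from $g\gtrdot y$ by $s$-steps. Say that it lies in $P_i$. Then $y$ meets $P_{i+1}$. By Lemma 5 again, $P_{i+1}$ contains a frame reachable from $f\gtrdot v$ by $s$-steps. So $v$ meets $P_i$, and hence $v$ meets $v'$. ∎

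The main point is that every solution of $\mathsf{Ctr}$ counts correctly, whatever its cut-off.

**Lemma 7 (Every counter counts).** *Suppose $\mathsf{Ctr}(s,f,g,o)$. There is $N\ge1$ with the following property. Take a walk starting in $o$ whose $i$-th step is an $h_i$-step, with $h_i$ one of the symbols $s,f,g$. The walk ends in $o$ iff*
$$\#\{i:h_i=f\}\equiv\#\{i:h_i=g\}\pmod N .$$

*Proof.* We may assume $o\ne\bot$. Choose $E_{A,d}$ for $s,f,g,o$ by (F1). In its graph, keep the edges whose target lies in $s$. A *cell* is the union of the classes in a strongly connected component that no kept edge leaves.

There are finitely many cells. They are nonempty, pairwise disjoint and $s$-closed. Every frame can reach some cell by $s$-steps. Say that a frame is *settled at $Z$* if $Z$ is the only cell that it can so reach. Every frame of $Z$ is settled at $Z$.

We write $s^*$ for any number of $s$-steps. Let $(h,h')$ be $(f,g)$ or $(g,f)$. We claim:

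> (∗) If $\omega$ is settled at $Z$, and a walk of the form $h\,s^*h's^*$ leads from $\omega$ into a cell $Z''$, then $Z''=Z$.

Let $v$ be the union of the classes reachable from the class of $\omega$ by kept edges, and let $v'=Z''$. Both are $s$-closed. Two applications of Lemma 5(1) give $y,y'$ as in (C4). So $v$ meets $Z''$. This means that $\omega$ can reach $Z''$ by $s$-steps, which proves (∗).

Write $Z\,R_h\,Z'$ if a walk $h\,s^*$ leads from some frame of $Z$ into $Z'$. In that case a walk $s^*h\,s^*$ leads from every frame of $Z$ into $Z'$, by strong connectedness and stability. By (C2), every cell has an $R_f$-successor and an $R_g$-successor. By (∗), both composites of $R_f$ and $R_g$ are contained in the identity. It follows that $R_f$ is a permutation $\pi$ of the cells, and that $R_g=\pi^{-1}$.

Let $\omega$ be settled at $Z$, and take an $f$-step to $\omega'$. If $\omega'$ can reach a cell $Z'$ by $s$-steps, continue from there into $\pi^{-1}Z'$. By (∗), $\pi^{-1}Z'=Z$. Thus $\omega'$ is settled at $\pi Z$. Likewise a $g$-step leads to a frame settled at $\pi^{-1}Z$. An $s$-step leads to a frame settled at $Z$.

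By (C1), $s$-steps neither enter nor leave $o$. With (C3), this shows that exactly one cell $Z_0$ lies in $o$, and that every frame of $o$ is settled at $Z_0$. It also shows that a frame settled at $Z$ lies in $o$ iff $Z=Z_0$. Take for $N$ the length of the $\pi$-cycle of $Z_0$. ∎

### 4.3. Each further block adds one level

Let $L(u)$ be the set of $n\ge1$ for which there is a walk consisting of a $\neg u$-step, then $n$ $u$-steps, then a $\neg u$-step.

Every singleton $\{n\}$ is of this form. In the notation of Lemma 3, take $u=\bigvee_{j<n}\bigcirc^j(\Omega10^n)$. Occurrences of $10^n$ end at least $n+1$ apart, so $L(u)=\{n\}$.

**Lemma 8 (Simulation).** *From an index of a recursively enumerable $m$-ary relation $R$ on the positive integers, $m\geq0$, one can compute a $\Sigma_2$ formula $\Phi_R$ without constants such that*
$$\Phi_R(u_1,\ldots,u_m)\iff R\cap\big(L(u_1)\times\cdots\times L(u_m)\big)\ne\emptyset .$$

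*Proof.* We use a nondeterministic machine with finitely many counters, all initially zero. Each transition reads a vector of $m$ bits and changes counter $j$ by some $\delta_j\in\{-1,0,1\}$, never going below zero. It may impose a Boolean test $\beta$ on the bits read and on which counters are zero afterwards.

For $i=1,\ldots,m$ in turn, the machine skips any number of vectors and then reads a pattern $01^{n_i}0$ in bit $i$, storing $n_i\ge1$ in counter $i$. It then ignores the input and runs a counter program that accepts exactly $R$ [10].

Introduce a variable $p_q$ for each state $q$, and variables $s_j,f_j,g_j,o_j$ for each counter $j$. Put
$$e_j^{0}=s_j,\qquad e_j^{1}=f_j\wedge\neg o_j,\qquad e_j^{-1}=g_j\gtrdot\neg o_j .$$
Read each test $\beta$ as a Boolean term in the $u_i$ and $o_j$. With the disjunction over all transitions $(q,\beta,\delta,q')$, put
$$t=\bigvee\Big((p_{q'}\gtrdot p_q)\wedge\beta\wedge\bigwedge_je_j^{\delta_j}\Big),\qquad v=p_{\mathrm{init}}\wedge\bigwedge_jo_j .$$
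The formula $\Phi_R$ asserts that these variables and a further variable $y$ have values such that:

- the $p_q$ are pairwise disjoint;
- $\mathsf{Ctr}(s_j,f_j,g_j,o_j)$ holds for each $j$;
- $y\sqsubseteq_tv$, and $y$ meets $p_{\mathrm{accept}}$.

This is a $\Sigma_2$ formula. By Lemma 5, such a $y$ exists iff a walk of $t$-steps leads from $v$ to $p_{\mathrm{accept}}$.

Suppose that $\Phi_R(\bar u)$ holds, and take such a walk. For each step, choose a transition whose disjunct it satisfies. The states of successive transitions match, because the $p_q$ are disjoint.

Let $N_j$ be given by Lemma 7. The running sum of the $\delta_j$ stays in $[0,N_j-1]$. Indeed, an increment from $N_j-1$ would end in $o_j$, and a decrement from $0$ would start in $o_j$; the terms $e_j^{\pm1}$ forbid both. So $o_j$ holds exactly when the sum is zero. The transitions therefore form an accepting run. The numbers that it reads satisfy $n_i\in L(u_i)$ and $R(\bar n)$.

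Conversely, let $n_i\in L(u_i)$ and $R(\bar n)$. By (F3), there is a word $w_i$ whose last $n_i+2$ steps show the required pattern in $u_i$, whatever frame it is appended to. Append $w_1\cdots w_m$, and enough further letters, to any frame. The machine has an accepting run on the values of $\bar u$ along this walk.

Choose $N$ above all counter values in the run. Take standard counters modulo $N$, and a partition $(p_q)$ into nonempty concepts of cut-off at most $1$. Build these from pairwise disjoint sets of atoms on which $\bar u$ does not depend. Along the walk, including the last letter of its first frame, reset those atoms to record the configurations of the run. The values of $\bar u$ do not change, and we obtain a walk of $t$-steps from $v$ to $p_{\mathrm{accept}}$. ∎

**Theorem 3 (Exact complexity).** *The following hold with or without constants.*

1. *The set of true $\Sigma_1$ sentences of $\mathbb G$ is decidable.*
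2. *For each $k\ge1$, the set of true $\Sigma_{k+1}$ sentences is $\Sigma^0_k$-complete, and the set of true $\Pi_{k+1}$ sentences is $\Pi^0_k$-complete.*
3. *The full theory is many-one equivalent to true first-order arithmetic.*

*Proof.* Part 1 is Proposition 4. Part 3 follows from Proposition 3 and (F1).

For the upper bounds in part 2, let the first $k$ blocks range over terms. After substitution, the last block is decided by Proposition 4.

For the lower bounds, consider statements
$$Q_1n_1\cdots Q_{k-1}n_{k-1}\,R(\bar n)$$
over the positive integers. Here $R$ is recursively enumerable, the quantifiers alternate, and the last one, if any, is universal. Their truth is $\Sigma^0_k$-complete for odd $k$ and $\Pi^0_k$-complete for even $k$.

Lemma 8 gives a $\Sigma_2$ formula for "$L(u)\ne\emptyset$". It also gives a $\Pi_2$ formula for "$|L(u)|\le1$", namely the negation of $\Phi_{\ne}(u,u)$. Translate the statement by the replacements
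$$\begin{aligned}
R(\bar n)&\ \longmapsto\ \Phi_R(\bar u),\\
\forall n_i\,\ldots&\ \longmapsto\ \forall u_i\,\big(L(u_i)\ne\emptyset\text{ implies }\ldots\big),\\
\exists n_i\,\ldots&\ \longmapsto\ \exists u_i\,\big(|L(u_i)|\le1\text{ and }\ldots\big).
\end{aligned}$$

If the statement is true, the existential player follows her winning strategy. She represents her numbers by singletons, and reads each opposing $u_i$ as $\min L(u_i)$. Then $\Phi_R(\bar u)$ holds.

If the statement is false, the universal player follows his winning strategy, also using singletons. Should his opponent choose an empty $L(u_i)$, he continues with arbitrary singletons, and $\Phi_R(\bar u)$ fails. Otherwise all the sets are singletons and their tuple lies outside $R$, so it fails again.

The innermost universal quantifier, with its guard and $\Phi_R$, gives a $\Pi_3$ formula. Each further quantifier adds one block, and its $\Pi_2$ guard is absorbed. So the translation is $\Sigma_{k+1}$ for odd $k$ and $\Pi_{k+1}$ for even $k$. Negation gives the remaining cases. ∎

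## 5. Analysis

### 5.1. The least recognition cut-off

In [1, §5.1], a recognition cut-off is the threshold beyond which further detail is disregarded. Our cut-off is a numerical version of that notion, and it depends on the choice of atoms. Its minimum over all choices is an invariant of the concept, and the skeleton computes it. Let $\partial_0$ be the derivative for the empty tuple, which ignores colours.

**Proposition 5.** *The least cut-off of an image of $x$ under a change of atoms is the least $d$ for which $\partial_0^dE_x$ has a single class. In particular, it is computable.*

*Proof.* The latter number is invariant. If $x$ has cut-off $d$, then $E_{A,d}\subseteq E_x$ for some $A$. By (F2), $E_{A,j-1}\subseteq\partial_0E_{A,j}$. So $\partial_0^dE_x$ has a single class.

Conversely, suppose that $\partial_0^dE_x$ has a single class. The case $d=0$ is trivial. Otherwise, compose the splitting of $E_x$ with $d$ maps of the form (1), taken for $\partial_0$. The last graph has one vertex, so the composite is a change of atoms.

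The inverse of each map (1) computes position $i$ from positions $i$ and $i+1$. The inverse of the last map needs only position $i$. So the $E_x$-class of a frame is determined by the last $d$ letters of its image. ∎

The two concepts of the Episode have least cut-offs $1$ and $2$. Thus the thesis on atomicity holds in one direction only. No constant-free formula can certify that a concept is an atom of the given vocabulary. A formula can certify that a concept is compound in every vocabulary, and can say how deep its attributes must go.

### 5.2. Finite vocabularies

Lemma 2 and Section 4 use the infinite supply of atoms. Definability can be settled without it.

**Proposition 6.** *Let $\mathcal P$ be finite and nonempty. Theorem 1 and Theorem 3(3) remain true. The set of literals is definable without constants iff $|\mathcal P|=1$.*

*Proof.* Proposition 3 applies, and gives Theorem 3(3) as before.

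Let $\bar a$ list the atoms. In weak second-order logic we can say that term number $e$ takes the value $x$ when $\bar b$ is substituted for $\bar a$: there is a finite sequence of correct values for its subterms. A tuple $\bar b$ is an automorphic image of $\bar a$ iff every concept is the value of a term at $\bar b$, and two terms agree at $\bar b$ exactly when they are equivalent. This condition is therefore definable.

An arithmetical invariant relation $R$ holds of $\bar x$ iff, for some such $\bar b$, the tuple $\bar x$ is the value at $\bar b$ of terms that denote a member of $R$. So $R$ is definable. The converse is as before.

With one atom, we use Hedlund's theorem: the only automorphisms of the one-sided full shift on two symbols are the identity and the exchange of the symbols ([5]; see also [2]). So $\{a,\neg a\}$ is invariant, and hence definable. With two distinct atoms $a,b$, replace $a$ by the symmetric difference of $a$ and $\bigcirc b$, and fix the other atoms. This is an involutive change of atoms that takes a literal to a non-literal. ∎

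## 6. Conclusion

For the synchronised semantics with countably infinitely many atoms, we have determined the definable relations, the indiscernible tuples, and the complexity of every quantifier fragment. We close with connections and prospects.

### 6.1. Connection to Aristotle's logic

One purpose of the predicate extension in [1, §6.1] is to model syllogisms with attributed terms. Under the readings of Section 2, the claim that a mood holds for all terms is a universal sentence. By Theorem 3 it is decidable.

A principle in the style of ecthesis goes further: it concludes that some term with given properties exists. Such principles are $\Pi_2$ sentences. The true $\Pi_2$ sentences form a $\Pi^0_1$-complete set, so no sound effective calculus proves them all.

### 6.2. Connection to free algebras and symbolic dynamics

By Proposition 1, the synchronised $\gtrdot$ is von Wright's connective "and next" [15]. Our quantifiers differ from those of quantified propositional temporal logic, which is decidable [13]. There a quantifier chooses truth values along one frame. Here it chooses one concept of finite cut-off for all frames at once.

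Mart'yanov [9] proved undecidability for the class of Boolean algebras with an automorphism. That result concerns a class of structures, and does not determine the theory of the single algebra $\mathbb G$. First-order theories of free algebras have been studied for modal logics by Rybakov [12], and for lattices by Nation and Paolini [11]. The property in Proposition 3 is called *richness* by Kharlampovich, Myasnikov and Sohrabi [6], and the evaluation of terms in Proposition 6 is a standard use of it.

Williams [14] classified one-sided shifts of finite type by amalgamating states, with edges counted with multiplicity. In Lemma 2 the unused atoms absorb the multiplicities, which is why only sets of successors remain in the skeleton.

### 6.3. Gradual X logic, and prospects

In [1, §6.2], the underlying propositional logic is replaced by another Boolean logic X. Its letters form the Stone space of the Lindenbaum algebra of X. As soon as X has a contingent sentence, Proposition 3 applies. The corresponding predicate logic then interprets arithmetic, even when X is decidable.

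The case of one atom also occurs in program verification. Its concepts are the *tree shares* of separation logic, and $\bigcirc x$ is the union of the left products of $x$ by the two half shares. Le, Hobor and Lin [8, §6] ask whether tree shares with the Boolean operations and left multiplication by constants have a decidable theory. Proposition 3 answers the first-order part of their question in the negative.

We have not determined the complexity of the individual quantifier fragments for finite vocabularies. Nor have we determined whether indiscernibility has a finite invariant when the synchronisation condition is dropped.
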